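\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{prop}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\var}{\operatorname{var}}

\begin{document}
\title{Block Format Error Bounds via Sign Symmetry}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Large neural networks increasingly store their tensors as blocks of short
integers with a common scale. Soloveychik, Lyubomirsky, Wang and Bhoja bounded
the variance and the tails of the inner product error of normal vectors in two
such formats, Block Floating Point (BFP) and Scaled BFP (SBFP). Their argument
uses a uniform noise model, moments of all orders, and extreme value theory. We
give an elementary proof that needs none of these. Given the magnitudes of the
data, the error is a sum with independent random signs, so it suffices to apply
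Chebyshev's inequality to one sum of squares. This yields their main SBFP
variance bound for actual rounding, with the original constant and hypothesis,
and both of their high-dimensional bounds. Their sub-Gaussian inequalities
follow with the original constants outside an event of polynomially small
probability, and unconditionally up to order $\sqrt{\ln n}$ standard deviations,
where $n$ is the block size. We show that these inequalities are false without
any restriction. The asymptotic BFP bound is proved except just before its
jumps, where it can fail.
\end{abstract}

\section{Introduction}
Matrix products account for most of the cost of running a modern neural network,
and narrow numerical formats are a standard way to reduce that cost. In a block
format, a group of numbers shares one scale and each number keeps only a short
integer mantissa. The scale is a power of two in Block Floating Point (BFP)
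\cite{rouhani}, and a high precision number in Scaled BFP (SBFP)
\cite{dai,slwb}. In both cases an inner product of two blocks can be computed in
integer arithmetic, and one wants to know how accurate the result is.

For normal data this question was studied by Soloveychik, Lyubomirsky, Wang and
Bhoja \cite{slwb}. Their main result \cite[Proposition~1]{slwb} bounds the
variance of the SBFP error and asserts that the error is sub-Gaussian. Their
three other propositions are variations of it. The proof models the rounding
errors as uniform noise, computes all even moments of two kinds of products, and
sums the resulting series using Stirling's formula. It then removes the
randomness of the scales through the Fisher--Tippett--Gnedenko theorem.

The closest later work is that of Ordentlich and Polyanskiy
\cite[Section~III-A]{op}. They compute the variance in a few lines, with the
constant $1/12$, by treating the rounding errors as uniform and independent of
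the data. They present this as a heuristic for deterministic rounding, and the
computation gives no tail bound. Sao et al.\ \cite{sao} prove an exact mean
square identity for independent errors and a high probability bound for dithered
quantizers. Fasoli et al.\ \cite{fasoli} treat deterministic rounding of normal
blocks by conditioning on the maximum, and evaluate the error of single elements
by numerical integration. We know of no earlier proof of the bounds of
\cite{slwb} that avoids a noise model.

We make three contributions. First, we prove the SBFP bound by a simpler route.
Rounding is an odd function and the scales ignore signs, so the error is a sum
with random signs. Its variance and its tails are then governed by the same sum
of squares, which a second moment estimate controls. Second, the argument applies
to the actual quantizer and covers the high-dimensional bounds for both formats
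at once. Third, we show that two assertions of \cite{slwb} cannot be taken
literally, namely sub-Gaussianity on the whole real line and the asymptotic BFP
bound just before its jumps. We prove corrected forms of both, with the original
constants.

The individual tools are known. Conditioning on magnitudes is the device used by
Efron \cite{efron} for Student's statistic, and the bound for random signs is a
case of Hoeffding's \cite{hoeffding}. The Fourier formula for the mean square
rounding error is classical \cite{sripad,widrow}, an expansion of the product
error with all its cross terms appears in \cite{kuzmin}, and leaving out
coordinates to gain independence is a standard technique.

Sections \ref{sec:quant} and \ref{sec:model} describe the formats and the sign
symmetry. Sections \ref{sec:asymp} and \ref{sec:hd} state the asymptotic and the
high-dimensional bounds, whose proofs are collected in the Appendix.

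\section{Block Quantization}
\label{sec:quant}
Fix a block size $n$ and a precision $p\geqslant2$. For a block $X_1,\dots,X_n$
put
\begin{equation}
Y=\max_i|X_i|,\qquad \alpha=2^{p-1}-1 .
\end{equation}
Let $\mathcal I[\cdot]$ denote rounding to the nearest integer, with ties broken
symmetrically about zero.

\begin{definition}[SBFP and BFP, \cite{slwb}]
The quantized block has entries $\widehat X_i=S\,\mathcal I[X_i/S]$, where the
scale is $S=Y/\alpha$ for SBFP and $S=2^{\lceil\log_2(Y/\alpha)\rceil}$ for BFP.
\end{definition}

In both formats $S$ is a function of $Y$, and
$Y/\alpha\leqslant S\leqslant 2Y/\alpha$.

\section{Statistical Model}
\label{sec:model}
Let $X_i^{(j)}$, $i=1,\dots,n$, $j=1,2$, be independent $\mathcal N(0,\sigma^2)$
variables. Block $j$ is quantized with precision $p_j$, and $Y_j,\alpha_j,S_j$
are its parameters. The inner product error is
\begin{equation}
\Delta E=\sum_{i=1}^n D_i,\qquad
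D_i=X_i^{(1)}X_i^{(2)}-\widehat X_i^{(1)}\widehat X_i^{(2)} .
\end{equation}
Nothing is assumed about the distribution of the rounding errors. Throughout, we
write
\begin{equation}
v=\var[\Delta E],\qquad V=\sum_{i=1}^n D_i^2 .
\end{equation}

\begin{lemma}[Sign symmetry]
\label{lem:sign}
Let $\mathcal F$ be the $\sigma$-field generated by all the $|X_i^{(j)}|$. In
either format, $V$ is $\mathcal F$-measurable, $\Delta E$ is symmetric given
$\mathcal F$, and
\begin{equation}
v=\E V,\qquad
\E\big[e^{s\Delta E}\,\big|\,\mathcal F\big]\leqslant e^{s^2V/2}
\quad\text{for all } s\in\mathbb R .
\end{equation}
\end{lemma}
\begin{proof}
The scales are $\mathcal F$-measurable and $\mathcal I$ is odd. Hence $D_i$ is an
$\mathcal F$-measurable number times the sign of $X_i^{(1)}X_i^{(2)}$. Given
$\mathcal F$, these signs are independent and fair. So $\Delta E$ is
conditionally symmetric, with variance $V$ and moment generating function
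$\prod_i\cosh(sD_i)\leqslant e^{s^2V/2}$.
\end{proof}

It therefore remains to estimate $\E V$ and to show that $V$ rarely exceeds
$\frac32\E V$.

\section{Asymptotic Bounds}
\label{sec:asymp}
We work under the hypothesis of \cite{slwb},
\begin{equation}
\label{eq:regime}
1\ll\ln n\ll\max_j2^{p_j}.
\end{equation}
This means that $n\to\infty$ and that the precisions depend on $n$ so that
$\ln n/\max_j2^{p_j}\to0$. Conclusions hold for all sufficiently large $n$. One
of the two precisions may stay bounded. Set
\begin{equation}
L_n=\ln\left(\frac{4n^2}{2\pi\ln(2n^2/\pi)}\right)\sim2\ln n .
\end{equation}
The sub-Gaussian inequality with variance proxy $2v$ and the corresponding tail
bound are
\begin{align}
\E\,e^{s\Delta E}&\leqslant e^{vs^2},\label{eq:mgf}\\
\PP\big[|\Delta E|\geqslant t\big]&\leqslant
2\exp\left(-\frac{t^2}{4v}\right).\label{eq:tail}
\end{align}

\subsection{SBFP Quantization}
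\begin{prop}[Asymptotic SBFP Bound]
\label{prop:sbfp}
Under \eqref{eq:regime}, the SBFP error is symmetric and has the following
properties, where $c>0$ is an absolute constant.
\begin{enumerate}
\item Its variance satisfies
\begin{equation}
\label{eq:main}
v\leqslant\frac{\sigma^4}{8}
\left[\frac1{2^{2(p_1-1)}}+\frac1{2^{2(p_2-1)}}\right]nL_n .
\end{equation}
\item Conditionally on an event of probability at least $1-n^{-c}$, inequalities
\eqref{eq:mgf} and \eqref{eq:tail} hold for all $s\in\mathbb R$ and
$t\geqslant0$.
\item Without conditioning, they hold for $|s|\leqslant c\sqrt{(\ln n)/v}$ and
$0\leqslant t\leqslant c\sqrt{v\ln n}$.
\end{enumerate}
\end{prop}
\begin{proof}
See the Appendix.
\end{proof}

Inequality \eqref{eq:main} is exactly that of \cite[Proposition~1]{slwb}. As in
that statement, $v$ in \eqref{eq:mgf} and \eqref{eq:tail} is the true variance
and not merely its upper bound. When $\ln n\ll2^{p_j}$ for both $j$, the proof
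also shows that \eqref{eq:main} becomes an asymptotic equality if $1/8$ is
replaced by $1/12$, as the calculation in \cite{op} predicts.

In \cite{slwb}, inequalities \eqref{eq:mgf} and \eqref{eq:tail} are stated with
no restriction, but they are derived by replacing the block maxima with their
means as $n\to\infty$. Parts 2 and 3 justify both natural readings of that step.
One may discard a rare event, or one may fix the number $t/\sqrt v$ of standard
deviations and let $n$ grow. The unrestricted statement is false.

\begin{prop}[Necessity of a Restriction]
\label{prop:no}
In either format, for all $n,p_1,p_2\geqslant2$, we have
$\E\,e^{s\Delta E}=\infty$ for large $s$. Hence \eqref{eq:mgf} fails for some
$s$ and \eqref{eq:tail} fails for some $t$. For SBFP with
$\alpha_1=\alpha_2\geqslant\sqrt n$ and $n$ large, the expectation is already
infinite at $s=3\sqrt{(\ln n)/v}$.
\end{prop}
\begin{proof}
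See the Appendix.
\end{proof}

Thus, under \eqref{eq:regime}, the range of $s$ in part 3 is the best possible
up to the value of $c$.

\subsection{BFP Quantization}
For $p_1=p_2=p$, the bound of \cite[Proposition~2]{slwb} reads
\begin{equation}
\label{eq:bfp}
v\leqslant\frac{\sigma^2}{4}nB_n^2,\qquad
B_n=2^{\lceil\log_2(\sigma\sqrt{L_n}/2^{p-1})\rceil}.
\end{equation}
The ratio $\omega_n=2^{p-1}B_n/(\sigma\sqrt{L_n})\in[1,2)$ measures the room left
before the next jump of the ceiling.

\begin{prop}[Asymptotic BFP Bound]
\label{prop:bfp}
Assume \eqref{eq:regime} with $p_1=p_2=p$. If $\omega_n\geqslant1+\eta$ for a
fixed $\eta>0$, then the BFP error is symmetric and satisfies \eqref{eq:bfp} and
parts 2 and 3 of Proposition \ref{prop:sbfp}, with $c$ depending on $\eta$. On
the other hand, for every fixed $\sigma$ there are infinitely many $n$ with
$v\geqslant0.4\,\sigma^2nB_n^2$.
\end{prop}
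\begin{proof}
See the Appendix.
\end{proof}

It is remarked in \cite{slwb} that \eqref{eq:bfp}, being asymptotic, need not
dominate the simulated variance everywhere. The last claim shows that the
exceptions persist at arbitrarily large block sizes.

\section{High-dimensional Bounds}
\label{sec:hd}
If the scales are kept random, one statement covers both formats and needs no
condition on the jumps.

\begin{prop}[High-dimensional Variance]
\label{prop:hd}
Under \eqref{eq:regime}, in either format,
\begin{equation}
v\leqslant\left(\frac1{12}+o(1)\right)n\sigma^2\,\E\big[S_1^2+S_2^2\big]
\leqslant\frac{n\sigma^2}{8}\,\E\big[S_1^2+S_2^2\big].
\end{equation}
\end{prop}
\begin{proof}
See the Appendix.
\end{proof}

Writing the last expectation as an integral against the densities of
$Y_1/\sigma$ and $Y_2/\sigma$ gives \cite[Propositions~3 and~4]{slwb}. The
assumption $p_1=p_2$ made there for BFP is not needed.

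\section{Conclusions}
The inner product error of a block format on normal data is a sum with random
signs, and its sum of squares obeys a law of large numbers. These two facts give
the SBFP bound and the high-dimensional bounds of \cite{slwb} without a noise
model or a limit law for maxima. The sub-Gaussian inequalities hold outside a
rare event or on a growing range, and the asymptotic BFP bound holds given a
fixed margin before each jump. Neither qualification can simply be dropped.

\section{Appendix}
Dividing the data and the scales by $\sigma$, we assume $\sigma=1$. Each $S_j$ is
still a function of $Y_j$ lying between $Y_j/\alpha_j$ and $2Y_j/\alpha_j$. We
write $\|\cdot\|_k$ for the $L^k$ norm and $|\cdot|$ for the Euclidean norm. The
constants in $O(\cdot)$ and $\asymp$ are absolute, and $\xi,\zeta$ are
independent standard normal variables.

The rounding error at scale $a>0$ is $r_a(x)=x-a\,\mathcal I[x/a]$, so
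$|r_a(x)|\leqslant\min(|x|,a/2)$. We have
$D_i=d_{S_1,S_2}(X_i^{(1)},X_i^{(2)})$, where
\begin{equation}
\label{eq:d}
d_{a,b}(x,w)=r_a(x)\,w+x\,r_b(w)-r_a(x)\,r_b(w).
\end{equation}
For nonrandom scales define
\begin{equation}
\psi(a)=\E\big[r_a(\xi)^2\big],\qquad h(a,b)=\E\big[d_{a,b}(\xi,\zeta)^2\big].
\end{equation}
Finally, put
\begin{equation}
\ell=\sqrt{L_n},\qquad a_j=\ell/\alpha_j,\qquad m=\psi(a_1)+\psi(a_2).
\end{equation}
Hypothesis \eqref{eq:regime} is used only through its consequence
$\min_ja_j\to0$.

\begin{lemma}[Fixed scales]
\label{lem:fixed}
The following hold.
\begin{enumerate}
\item[(a)] $\psi(a)\leqslant\min(1,a^2/12)$, and $\psi(a)\sim a^2/12$ as
$a\to0$.
\item[(b)] $\psi(a)\asymp\min(1,a^2)$, and $\psi(ua)/\psi(a)\to1$ as $u\to1$,
uniformly in $a$.
\item[(c)] $h(a,b)=\psi(a)+\psi(b)+O(\psi(a)\psi(b))$.
\end{enumerate}
\end{lemma}
\begin{proof}
Clearly $\psi\leqslant1$. Averaging the Fourier series
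$r_1(z)^2=\frac1{12}+\sum_{k\geqslant1}(-1)^k\frac{\cos2\pi kz}{\pi^2k^2}$ at
$z=\xi/a$ gives
\begin{equation}
\frac{\psi(a)}{a^2}=\frac1{12}
+\sum_{k\geqslant1}(-1)^k\frac{e^{-2\pi^2k^2/a^2}}{\pi^2k^2}.
\end{equation}
The terms alternate and decrease in size, so the sum is negative and vanishes as
$a\to0$. This is (a).

By dominated convergence, the positive function $\psi(a)/\min(1,a^2)$ is
continuous and tends to $1$ at infinity. It tends to $1/12$ at zero. Its
logarithm is therefore a bounded, uniformly continuous function of $\ln a$, which
gives (b).

Let $\rho(a)=\E[\xi r_a(\xi)]$, so that $|\rho|\leqslant1$. The function
$r_a^2/2$ is Lipschitz with derivative $r_a$ almost everywhere, and integration
by parts gives $|\rho(a)|=\frac12|\E[(\xi^2-1)r_a(\xi)^2]|\leqslant a^2/4$. Thus
$\rho=O(\psi)$ by (b). Squaring \eqref{eq:d} now proves (c), since
\[
h(a,b)=\psi(a)+\psi(b)+\psi(a)\psi(b)
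+2\rho(a)\rho(b)-2\psi(a)\rho(b)-2\rho(a)\psi(b).\qedhere
\]
\end{proof}

\begin{lemma}[Block maximum]
\label{lem:max}
We have $\E\,e^{Y_j^2/4}\leqslant\sqrt2\,n$ and $\|Y_j\|_8=O(\ell)$. For fixed
$\varepsilon\in(0,1)$ and large $n$,
$\PP[|Y_j/\ell-1|>\varepsilon]\leqslant n^{-\varepsilon}$.
\end{lemma}
\begin{proof}
A maximum is at most a sum, so
$\E\,e^{Y_j^2/4}\leqslant n\,\E\,e^{\xi^2/4}=\sqrt2\,n$. By Jensen's inequality
$\E\,e^{Y_j^2/\ell^2}\leqslant(\sqrt2\,n)^{4/\ell^2}=O(1)$, which bounds the
norm. For fixed $u>0$ let $q=\PP[|\xi|>u\ell]=n^{-u^2+o(1)}$. Then
$\PP[Y_j>u\ell]\leqslant nq$ and $\PP[Y_j\leqslant u\ell]\leqslant e^{-nq}$. Take
$u=1+\varepsilon$ and $u=1-\varepsilon$, respectively.
\end{proof}

\begin{lemma}[Law of large numbers]
\label{lem:lln}
Under \eqref{eq:regime}, in either format,
\begin{gather}
\big\|V/n-h(S_1,S_2)\big\|_2=O(mn^{-1/4}),\label{eq:lln}\\
v/n=\E\psi(S_1)+\E\psi(S_2)+o(m).\label{eq:var}
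\end{gather}
\end{lemma}
\begin{proof}
Let $T_i=D_i^2-h(S_1,S_2)$. Since $S_j\leqslant2Y_j/\alpha_j$, Lemmas
\ref{lem:fixed} and \ref{lem:max} give
\begin{equation}
\label{eq:mom}
\big\|r_{S_j}(X_i^{(j)})\big\|_8^2+\|\psi(S_j)\|_4
=O\big(\min(1,a_j^2)\big)=O(\psi(a_j)).
\end{equation}
The two blocks are independent, so \eqref{eq:d} and Lemma \ref{lem:fixed}(c)
yield $\|T_i\|_4=O(m)$.

Define $T_1',T_2'$ like $T_1,T_2$, but with both scales computed from coordinates
$3,\dots,n$ only. These scales are also at most $2Y_j/\alpha_j$, so
$\|T_i'\|_4=O(m)$. Given coordinates $3,\dots,n$, the variables $T_1',T_2'$ are
independent and centered, whence $\E[T_1'T_2']=0$. They equal $T_1,T_2$ outside
the event $A$ that some block has its largest magnitude at coordinate $1$ or $2$,
and $\PP[A]\leqslant4/n$. By Cauchy--Schwarz,
\begin{equation}
\E[T_1T_2]=\E\big[(T_1T_2-T_1'T_2')\mathbf 1_A\big]=O(m^2n^{-1/2}).
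\end{equation}
By exchangeability, the squared left side of \eqref{eq:lln} is at most
$\E[T_1^2]/n+|\E[T_1T_2]|$, which proves \eqref{eq:lln}.

It follows that $v/n=\E V/n=\E h(S_1,S_2)+o(m)$. Apply Lemma
\ref{lem:fixed}(c). By independence and \eqref{eq:mom}, its remainder has mean
$O(\psi(a_1)\psi(a_2))$, and this is $o(m)$ because $\min_ja_j\to0$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:sbfp}]
Symmetry is part of Lemma \ref{lem:sign}.

\emph{Part 1.} Here $S_j/a_j=Y_j/\ell$, so $\psi(S_j)/\psi(a_j)\to1$ in
probability by Lemmas \ref{lem:fixed}(b) and \ref{lem:max}. The ratio is bounded
in $L^4$ by \eqref{eq:mom}, so its mean also tends to $1$. Hence \eqref{eq:var}
gives
\begin{equation}
\label{eq:asym}
v\sim nm=n\big(\psi(a_1)+\psi(a_2)\big).
\end{equation}
If $p_j\geqslant4$, then $\alpha_j\geqslant\frac78\,2^{p_j-1}$, and so
\begin{equation}
\psi(a_j)\leqslant\frac{L_n}{12\alpha_j^2}
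\leqslant\frac{L_n}{9\cdot2^{2(p_j-1)}} .
\end{equation}
If $p_j\leqslant3$, the right side tends to infinity and again bounds
$\psi(a_j)\leqslant1$. As $1/9<1/8$, this proves \eqref{eq:main}.

\emph{Part 2.} Let $G=\{V\leqslant\frac32v\}\in\mathcal F$. Fix
$\varepsilon\in(0,1)$ such that $\psi(ua)\leqslant1.2\,\psi(a)$ for all $a$
whenever $|u-1|\leqslant\varepsilon$. By Lemmas \ref{lem:fixed}(c) and
\ref{lem:max}, $h(S_1,S_2)\leqslant1.3\,m$ except with probability
$2n^{-\varepsilon}$. By \eqref{eq:lln} and Chebyshev's inequality,
$V/n\leqslant h(S_1,S_2)+0.1\,m$ except with probability $O(n^{-1/2})$. In view
of \eqref{eq:asym},
\begin{equation}
\label{eq:G}
\PP[G^c]\leqslant n^{-\gamma}\quad\text{for a constant }\gamma\in(0,1).
\end{equation}
Lemma \ref{lem:sign} gives $\E[e^{s\Delta E}\mid G]\leqslant e^{3vs^2/4}$ for all
$s$, which implies \eqref{eq:mgf} given $G$. Markov's inequality with
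$s=\pm t/(2v)$ turns \eqref{eq:mgf} into \eqref{eq:tail}.

\emph{Part 3.} We need only a crude bound to control the contribution of $G^c$.
With $R^{(j)}=X^{(j)}-\widehat X^{(j)}$,
\[
\Delta E=\langle R^{(1)},X^{(2)}\rangle+\langle R^{(2)},\widehat X^{(1)}\rangle .
\]
Condition on the second block and average first over the signs of the first.
Since $|\widehat X_i^{(1)}|\leqslant2|X_i^{(1)}|$, we obtain
\[
\E\,e^{2s\langle R^{(2)},\widehat X^{(1)}\rangle}
\leqslant\E\prod_i\cosh\big(4sR_i^{(2)}X_i^{(1)}\big)
=\E\,e^{8s^2|R^{(2)}|^2}.
\]
Also $\E\,e^{2s\langle R^{(1)},X^{(2)}\rangle}=\E\,e^{2s^2|R^{(1)}|^2}$. By
Cauchy--Schwarz, $\E\,e^{s\Delta E}\leqslant\max_j\E\,e^{8s^2|R^{(j)}|^2}$. Next,
since $n\min(1,a_j^2)=O(nm)=O(v)$,
\[
|R^{(j)}|^2\leqslant\min\left(|X^{(j)}|^2,\frac{na_j^2Y_j^2}{\ell^2}\right)
\leqslant O(v)\max\left(\frac{|X^{(j)}|^2}{n},\frac{Y_j^2}{\ell^2}\right).
\]
For $s_*=\kappa\ell/\sqrt v$, with $\kappa>0$ a small enough absolute constant,
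we conclude that
\[
\E\,e^{s_*\Delta E}\leqslant\E\,e^{\ell^2|X^{(1)}|^2/(4n)}+\E\,e^{Y_1^2/4}
\leqslant\left(1-\frac{\ell^2}{2n}\right)^{-n/2}+\sqrt2\,n\leqslant2n,
\]
because the first summand is $n^{1/2+o(1)}$. Put $s_0=\gamma s_*/2$. Conditional
symmetry, H\"older's inequality and \eqref{eq:G} give
\[
\E\big[\cosh(s_0\Delta E)\mathbf 1_{G^c}\big]
=\E\big[e^{s_0\Delta E}\mathbf 1_{G^c}\big]
\leqslant(2n)^{\gamma/2}n^{-\gamma(1-\gamma/2)}\leqslant1 .
\]
For $|s|\leqslant s_0$, the power series shows that
$\cosh(sx)-1\leqslant(s/s_0)^2\cosh(s_0x)$. Use this on $G^c$ and Lemma
\ref{lem:sign} on $G$. Since $vs_0^2\geqslant4$ for large $n$,
\[
\E\,e^{s\Delta E}=1+\E[\cosh(s\Delta E)-1]
\leqslant e^{3vs^2/4}+\frac{s^2}{s_0^2}
\leqslant e^{3vs^2/4}+\frac{vs^2}{4}\leqslant e^{vs^2}.
\]
As before, \eqref{eq:tail} follows for $t\leqslant2vs_0$. Since
$\ell\geqslant\sqrt{\ln n}$, we may take $c=\min(\gamma,\gamma\kappa/2)$.
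\end{proof}

This completes the proof of the main result. The remaining arguments concern its
companions and the two counterexamples.

\begin{proof}[Proof of Proposition \ref{prop:no}]
Let $u=1/(3\alpha_1)$ and consider the blocks
\[
x=(1,u,\dots,u),\qquad w=(0,1,\dots,1)/\sqrt{n-1}.
\]
On a small open cone around $(x,w)$, entries $2,\dots,n$ of the first block and
entry $1$ of the second are rounded to zero in either format. There the quantized
inner product vanishes and $\Delta E=\langle X^{(1)},X^{(2)}\rangle$. Suppose
that $s\langle x,w\rangle>(|x|^2+|w|^2)/2$, that is,
\begin{equation}
\label{eq:cone}
su\sqrt{n-1}>1+(n-1)u^2/2 .
\end{equation}
After shrinking the cone, $e^{s\Delta E}$ times the normal density is at least
$(2\pi)^{-n}$ on it. The cone has infinite volume, so
$\E\,e^{s\Delta E}=\infty$. This also excludes \eqref{eq:tail} holding for all
$t$, which would make every exponential moment finite.

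If $\alpha_1=\alpha_2\geqslant\sqrt n$, then \eqref{eq:cone} holds for
$s\geqslant4\alpha_1/\sqrt{n-1}$. For SBFP, \eqref{eq:asym} gives
$v\sim n\ln n/(3\alpha_1^2)$, so
$3\sqrt{(\ln n)/v}\sim3\sqrt3\,\alpha_1/\sqrt n$ is eventually in that range.
\end{proof}

The uniform noise model does not remove this obstruction. In that model the SBFP
error is still homogeneous of degree two in the data. It is thus the product of
the $\chi^2$ variable $|X^{(1)}|^2+|X^{(2)}|^2$ and an independent symmetric
variable that is not almost surely zero, and such a product has infinite
exponential moments for large $s$.

\begin{proof}[Proof of Proposition \ref{prop:bfp}]
Write $\alpha=2^{p-1}-1$, and let $\beta=\omega_n\ell/2^{p-1}$ be $B_n$ in our
normalization. Then $\beta\to0$, $m\asymp\beta^2$, and
$\alpha\beta=(1-2^{1-p})\,\omega_n\ell$. The scales take the values $2^k\beta$,
$k\in\mathbb Z$, and $S_j>2^k\beta$ exactly when $Y_j>2^k\alpha\beta$. The normal
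tail estimate $\PP[|\xi|>y]\sim\sqrt{2/\pi}\,e^{-y^2/2}/y$ gives
$\PP[|\xi|>\sqrt{L_n}]\sim1/n$. Therefore
\begin{equation}
\label{eq:e}
\PP\big[Y_j>\sqrt{L_n}\big]\to1-e^{-1},\qquad
\PP\big[Y_j>\sqrt{L_{n+1}}\big]\to1-e^{-1}.
\end{equation}

Suppose that $\omega_n\geqslant1+\eta$. Then
$(1+\eta/2)\ell\leqslant\alpha\beta<2\ell$ for large $n$. By Lemma
\ref{lem:max}, $S_j\in\{\beta/2,\beta\}$ except with probability $n^{-\eta/2}$.
By \eqref{eq:mom}, the exceptional event contributes $o(m)$ to $\E\psi(S_j)$. By
\eqref{eq:e}, $\PP[S_j=\beta/2]\leqslant e^{-1}+o(1)$. Hence \eqref{eq:var} and
Lemma \ref{lem:fixed}(a) give
\[
1-\frac3{4e}-o(1)\leqslant\frac{v}{n\beta^2/6}\leqslant1+o(1).
\]
The upper bound implies \eqref{eq:bfp}, and the lower bound eventually exceeds
$0.72$. Lemma \ref{lem:fixed}, \eqref{eq:lln} and Chebyshev's inequality show
that $V\leqslant1.05\,n\beta^2/6\leqslant\frac32v$ except with probability
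$2n^{-\eta/2}+O(n^{-1/2})$. Thus \eqref{eq:G} holds and $v\asymp nm$. The proof
of parts 2 and 3 of Proposition \ref{prop:sbfp}, from \eqref{eq:G} on, uses
nothing else about the format.

For the last claim, let $k$ be a large integer and let $n$ be the largest integer
with $\sigma\sqrt{L_n}\leqslant2^k$, where $\sigma$ is the original standard
deviation. Since $L_{n+1}/L_n\to1$, we have $B_n=2^{k-p+1}$, so that
$\alpha\beta<\sqrt{L_{n+1}}$ and $\alpha\beta\sim\ell$. By \eqref{eq:e} and Lemma
\ref{lem:max}, $S_j=2\beta$ with probability at least $1-e^{-1}-o(1)$. Now
\eqref{eq:var} gives
$v\geqslant\frac23(1-e^{-1}-o(1))\,n\beta^2\geqslant0.4\,n\beta^2$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:hd}]
Insert $\psi(S_j)\leqslant S_j^2/12$ into \eqref{eq:var}. The remainder is
negligible because $S_j\geqslant a_j/2$ with probability tending to one, so that
$m=O(\E[S_1^2+S_2^2])$.
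\end{proof}

\end{document}
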